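\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp gain thresholds for random periodic solutions of
stochastic feedback systems with small multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
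\maketitle

\noindent{\bf Abstract:}\quad
We ask how far the small-gain theorem of Dong, Zhang and Zheng for
time-periodic stochastic feedback systems can be extended. The linear part is
cooperative and Hurwitz, the multiplicative noise is diagonal and nondegenerate,
and each partial derivative of the feedback lies in a given interval containing
zero. Suppose that the associated switched linear system preserves neither a
norm nor a convex cone. For every sufficiently small noise intensity we
construct a periodic feedback within these bounds which has no adapted random
periodic solution, of any period, and no convergent pull-back trajectory. It
follows that, as the noise vanishes, the critical gain converges to the absolute
stability margin for Goodwin loops, for odd repression rings, and for
competitive systems of at least three species with equal decay rates. It also
follows that the factor $d^2$ in the known theorem has the optimal order. For
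irreducible systems with nondegenerate additive noise of any intensity, an
invariant norm or cone is necessary and sufficient for all feedbacks within the
bounds to have a globally attracting random periodic solution.

\section{Introduction}

Small gain and monotonicity are two standard reasons for a feedback system to
forget its initial state. Marcondes de Freitas and Sontag \cite{FS} combined
them for random dynamical systems with inputs and outputs, and Jiang and Lv
\cite{JL1,JL2} did so for equations with additive and multiplicative white
noise. Dong, Zhang and Zheng \cite{DZZa,DZZ} allowed the feedback to be periodic
in time. In \cite{DZZ} they studied, in $\R^d_+$, the system
\begin{equation}\label{mult}
dX_t=\big(AX_t+h(t,X_t)\big)dt+\eps\sum_{k=1}^d\sigma_kX_t\,dW^k_t ,
\end{equation}
in which we have displayed the noise intensity $\eps$. Here $A$ is cooperative,
and $h$ is bounded, periodic in $t$, and order-preserving or
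anti-order-preserving in $x$, with $|\partial h_i/\partial x_j|\le L$. Let the
entries of the fundamental matrix of the linear part be bounded by
$R(t,\omega)e^{-\lambda t}$, where $R$ is adapted and tempered. Their theorem
says that if
\begin{equation}\label{H1}
\frac{Ld^2}{\lambda}\,\sup_{t\ge0}\E R(t,\cdot)<1,
\end{equation}
then all pull-back trajectories converge to an adapted random periodic solution.

We are interested in the largest gain for which this conclusion holds. Without
noise there is a familiar obstruction: the linear system $\dot z=(A+K(t))z$ may
become unstable when $K(t)$ switches among the permitted Jacobians. The gain at
which this begins is the absolute stability margin; see \cite{PR,M}. With
nondegenerate noise, such an instability does not by itself give a
counterexample. Trajectories leave the unstable region, and noise synchronizes
monotone systems even when they are deterministically bistable \cite{CS,FGS}.
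What is needed is expansion along typical noisy trajectories. This has been
proved for particular equations, such as the Hopf normal form with large shear
\cite{CE} and a weakly damped nonlinear oscillator \cite{B}, and for strongly
expanding random maps \cite{LS,BXY,BXY2}. Those results rely on a large shear, a
small friction or a large expansion. To locate a threshold we have to produce
expansion when the gain exceeds the margin by an arbitrarily small amount.

The two-species Goodwin loop shows what can be obtained. Consider
\begin{equation}\label{two}
dx_1=\big(-x_1+f(t,x_2)\big)dt+\eps x_1dW^1_t,\qquad
dx_2=(x_1-x_2)dt+\eps x_2dW^2_t,
\end{equation}
where $f\ge0$ is of class $C^1_b$, periodic in $t$, and
$-L\le\partial f/\partial x_2\le0$. The explicit condition in
\cite[Proposition 5.1]{DZZ} requires $L<1/60$. Let $L_*\approx16.85$ be the root
of
\begin{equation}\label{root}
\tfrac12\log(1+L)=1+\frac{\pi-\arctan\sqrt L}{\sqrt L}.
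\end{equation}
If $L<L_*$ and $\eps$ is small, every such $f$ has a globally attracting random
periodic solution. If $L>L_*$ and $\eps$ is small, some such $f$ has no adapted
random periodic solution at all.

Our main result, Theorem \ref{main}, gives such a counterexample for a general
network with cooperative Hurwitz $A$, small nondegenerate noise, and interval
bounds on the derivatives of $h$. Its only further assumptions are that the
switched system preserves no norm and no convex cone. We deduce the exact
small-noise limit of the critical gain for the Goodwin loop, the odd repression
ring, and the competitive system with equal rates and $d\ge3$. We also show that
in every dimension $d\equiv3\pmod4$ the theorem of \cite{DZZ} becomes false,
even for nondegenerate noise, if the number $1$ in \eqref{H1} is replaced by
$16$. For the additive equation
\begin{equation}\label{add}
dX_t=\big(AX_t+h(t,X_t)\big)dt+\Sigma\,dW_t,\qquad X_t\in\R^d,
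\end{equation}
with $A$ Hurwitz, $\Sigma$ invertible and an irreducible switched system, we
obtain a full classification (Theorem \ref{additive}). Interval bounds on the
Jacobian force global attraction if and only if they make the system
nonexpansive in some norm or monotone for some cone.

Three restrictions should be kept in mind. The feedback in Theorem \ref{main}
depends on $\eps$, by a rescaling, and its period is chosen by the construction.
Anticipating random periodic solutions are not excluded, although they cannot be
pull-back limits. Finally, for multiplicative noise we do not decide the case in
which the switched system is unstable and preserves a cone.

The construction uses several known ideas. We use noise to keep trajectories
away from the folds of an expanding map, as Lian and Stenlund \cite{LS} and
Blumenthal, Xue and Young \cite{BXY,BXY2} do. The maps resemble the kicked
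systems of Wang and Young \cite{WY}. Cancelling growth by sending an expanded
direction into a contracted one is the device of Ma\~n\'e and Bochi \cite{Bo}.
For the link between a positive Lyapunov exponent and the separation of
trajectories, see \cite{B91,V}. The new point is that this whole mechanism can
be realized within any interval bounds that preserve no norm and no cone.

Section 2 contains the definitions and assumptions. In Section 3 we study the
switched system and build an expanding feedback. The main theorems are stated
and proved in Section 4, and Section 5 applies them to examples.

Convention: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm,
$\|\cdot\|_2$ is the Frobenius norm, and $C$ may change from line to line.

\section{Preliminaries}

Let $W$ be a two-sided Brownian motion in $\R^d$ on the canonical space
$(\Omega,\cF,\PP)$, with shifts $\theta_t$. Let $\cF_s^t$ be the completed
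$\sigma$-algebra of its increments on $[s,t]$, and $\cF^t=\cF_{-\infty}^t$. For
\eqref{mult} we make the following assumptions.
\begin{itemize}
\item[$\boldsymbol{(A)}$] $A$ is cooperative ($a_{ij}\ge0$ for $i\ne j$) and
Hurwitz.
\item[$\boldsymbol{(N)}$] $\sigma_k=\diag(\sigma_k^1,\dots,\sigma_k^d)$, and the
matrix $(\sigma_k^i)_{i,k}$ is invertible.
\end{itemize}
Independent noises $x_i\,dW^i_t$ satisfy $\boldsymbol{(N)}$. For \eqref{add} we
always assume that $A$ is Hurwitz and $\Sigma$ is invertible.

A \emph{box} is a set of $d\times d$ matrices of the form
\[
\cD=\{K:\ \underline m_{ij}\le K_{ij}\le\overline m_{ij}\},\qquad
-\infty<\underline m_{ij}\le0\le\overline m_{ij}<\infty .
\]
A pair $(i,j)$ with $\underline m_{ij}<\overline m_{ij}$ is a \emph{channel},
and $E_{ij}=e_ie_j^\top$ is its \emph{channel matrix}. Put
$\Lambda=\max_{K\in\cD}\|A+K\|$. Let $\cH(\cD)$ be the set of all
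$h\in C_b^1(\R\times\R_+^d,\R_+^d)$ that are periodic in $t$, with any period,
and satisfy $D_xh\in\cD$ everywhere. For \eqref{add}, replace $\R^d_+$ by $\R^d$
in this definition. If all $\overline m_{ij}$ vanish, every $h\in\cH(\cD)$ is
anti-order-preserving.

If $h$ has period $T$, the equation generates a continuous stochastic flow
$\varphi(t,s,\omega)$. It is $\cF_s^t$-measurable and satisfies
$\varphi(t+T,s+T,\omega)=\varphi(t,s,\theta_T\omega)$; see \cite{DZZa,DZZ}.

\begin{defi}[\cite{FZZ}]
A \emph{random periodic solution} of period $T'>0$ is a measurable process $Y$
such that, almost surely, $\varphi(t,s,\omega)Y(s,\omega)=Y(t,\omega)$ and
$Y(t+T',\omega)=Y(t,\theta_{T'}\omega)$ for all $s\le t$. It is \emph{adapted}
if each $Y(t)$ is $\cF^t$-measurable.
\end{defi}

\begin{defi}
The box $\cD$ is \emph{admissible} if for every $T>0$ and every $T$-periodic
$h\in\cH(\cD)$ there is an adapted random periodic solution $Y$ of period $T$
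such that $\varphi(t,-nT)x\to Y(t)$ almost surely, for each $t$ and $x$.
\end{defi}

This is the conclusion of \cite[Theorem 4.3]{DZZ}, required of the whole class.
The difference $V=X'-X$ of two solutions of \eqref{mult} satisfies
\begin{equation}\label{diff}
dV_t=(A+K_t)V_t\,dt+\eps\sum_k\sigma_kV_t\,dW_t^k,\qquad
K_t=\int_0^1D_xh\big(t,X_t+s(X'_t-X_t)\big)ds\in\cD .
\end{equation}
For \eqref{add} the same holds with $\eps=0$.

For a bounded measurable matrix function $K$, let $\Psi_K(t,s)$ be the
transition matrix of $\dot z=(A+K(t))z$. By the Arzel\`a--Ascoli theorem it
depends weak-$*$ continuously on $K$ in bounded subsets of $L^\infty$. Define
the semigroup
\[
\cS=\cS(\cD)=\{\Psi_K(\tau,0):\ \tau\ge0,\ K:[0,\tau]\to\cD\text{ piecewise
constant}\}.
\]
Its closure contains $\Psi_K(\tau,0)$ for all measurable $\cD$-valued $K$. We
call $\cD$ \emph{absolutely stable} if there are $C,\gamma>0$ with
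$\|\Psi_K(t,0)\|\le Ce^{-\gamma t}$ for all such $K$ and all $t\ge0$. If $\cS$ is
bounded, its elements are nonexpansive in the norm
\begin{equation}\label{norm}
|z|_*=\sup_{U\in\cS}|Uz|,
\end{equation}
and conversely an invariant norm makes $\cS$ bounded. The counterexample will be
built under the following two conditions.
\begin{itemize}
\item[$\boldsymbol{(U)}$] $\cS$ is unbounded.
\item[$\boldsymbol{(C)}$] The only closed convex cones $\cC$ with
$\cS\cC\subset\cC$ are $\{0\}$ and $\R^d$.
\end{itemize}
We call $\cS$ \emph{irreducible} if it has no nontrivial invariant subspace, or
equivalently, if $A$ and the channel matrices have none in common. In that case,
for any nonzero matrices $M_1,M_2$ there is $U\in\cS$ with $M_1UM_2\ne0$.
Condition $\boldsymbol{(C)}$ implies irreducibility, and $\boldsymbol{(U)}$
implies that there is at least one channel.

\begin{lem}\label{PF}
Let $\cS$ be irreducible, and let $\cC\ne\{0\},\R^d$ be an invariant closed
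convex cone. Then $\cC$ is pointed and has nonempty interior. For each
$K\in\cD$, the largest real part of an eigenvalue of $A+K$ is itself an
eigenvalue, with a left eigenvector that is nonnegative on $\cC$.
\end{lem}
\begin{proof}
The subspaces $\cC\cap(-\cC)$ and $\cC-\cC$ are invariant, which gives the first
claim. The second is the Perron--Frobenius theorem for matrices whose
exponentials preserve such a cone \cite{SV}, applied to $(A+K)^\top$ and the
dual cone.
\end{proof}

\section{Switching laws and expansion}

We begin with two facts about the switched system. The first shows that along
the family $L\cD$, $L>0$, it can be bounded without being absolutely stable for
at most one value of $L$.

\begin{lem}\label{strict}
If $\cS(\cD)$ is bounded, then $L\cD$ is absolutely stable for every $L\in(0,1)$.
\end{lem}
\begin{proof}
Let $\|\cdot\|_*$ be the operator norm of \eqref{norm}, and fix $\tau$ with
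$\|e^{A\tau}\|_*<1$. By weak-$*$ compactness, $\|\Psi_K(\tau,0)\|_*$ attains its
maximum over measurable $L\cD$-valued $K$. It suffices to show that this maximum
is less than $1$. Suppose not. Then there are vectors $a,b$ such that
$F(K)=a^\top\Psi_K(\tau,0)b$ is at most $1$ for all $\cD$-valued $K$, equals $1$
for some $L\cD$-valued $K$, and satisfies $F(0)<1$.

For any $L\cD$-valued $K$ with $F(K)=1$, put $z(t)=\Psi_K(t,0)b$ and
$q(t)^\top=a^\top\Psi_K(\tau,t)$. We may multiply $K_{ij}$ by $1+s\eta(t)$, with
$\eta$ bounded and $s$ small of either sign, without leaving $\cD$.
Differentiating at $s=0$ gives
\begin{equation}\label{first}
K_{ij}(t)\,q_i(t)\,z_j(t)=0\quad\text{for almost every }t .
\end{equation}
Fix $(i,j)$, and first replace $K_{ij}$ by $0$ on the set $\{z_j=0\}$. This does
not change $z$, so we still have $F(K)=1$. Apply \eqref{first} to the new $K$ and
its own $q$. It gives $K_{ij}q_i=0$ almost everywhere. Hence replacing $K_{ij}$
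by $0$ everywhere does not change $q$, and again $F(K)=q(0)^\top b=1$. Removing
the entries one after another, we reach $F(0)=1$, a contradiction.
\end{proof}

\begin{lem}\label{saddle}
Let $\cS$ be irreducible and unbounded. Then there are $P\in\cS$, vectors $v,w$
with $w^\top v=1$, and numbers $\rho>1$ and $0<\kappa<1/\rho$ such that
\begin{equation}\label{P}
Pv=\rho v,\qquad w^\top P=\rho w^\top,\qquad
\|P^m-\rho^mvw^\top\|\le C\kappa^m\quad(m\ge0).
\end{equation}
\end{lem}
\begin{proof}
Let $\Gamma$ be the closure of $\R_+\cS$, which is a semigroup. Let
$\pi\in\Gamma$, with $\|\pi\|=1$, have the least rank among its nonzero
elements. We first show that this rank is one, by the argument of Goldsheid and
Margulis \cite{GM}.

Let $\mathcal V$ be the range of $\pi$. The maps $\pi U|_{\mathcal V}$,
$U\in\Gamma$, form a semigroup that is closed under positive scalars. If $g$ lies
in its closure, then $g\pi\in\Gamma$, so $g$ is zero or invertible. Therefore the
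elements with $|\det g|=1$ form a compact subsemigroup of $GL(\mathcal V)$. Such
a semigroup is a group, and it preserves an inner product. For this inner
product, every $g=\pi U|_{\mathcal V}$ is conformal, in the sense that $g^*g$ is
a scalar.

Take a channel matrix $E$ and $U_1,U_2\in\cS$ with $\pi U_1EU_2\pi\ne0$. The map
$\pi U_1e^{tA+sE}U_2|_{\mathcal V}$ is conformal for $(t,s)$ in a nonempty open
set, and hence, by analyticity, for all $(t,s)\in\R^2$. Put $t=0$ and let
$s\to+\infty$. Since $e^{sE}/\|e^{sE}\|\to E$, the rank-one map
$\pi U_1EU_2|_{\mathcal V}$ is conformal. Thus $\dim\mathcal V=1$.

Choose $g_m\in\cS$ with $g_m/\|g_m\|\to\pi$. The set $\cS$ is connected and
unbounded, and it contains $e^{At}$, which tends to $0$. So there are
$g'_m\in\cS$ with $\|g'_m\|=1/\|g_m\|$, and we may assume that
$g'_m/\|g'_m\|\to\pi'\ne0$. Take $U_0\in\cS$ with $\pi U_0\pi'\ne0$. Then
$g_mU_0g'_m\to\pi U_0\pi'$, so $\overline{\cS}$ contains a rank-one matrix
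$ab^\top$. Both $\cS a$ and $\cS^\top b$ span $\R^d$, and $\cS$ is unbounded, so
$b^\top Ua$ is unbounded on $\cS$. Hence $\overline{\cS}$ contains a matrix
$Uab^\top$ with one simple real eigenvalue of modulus greater than $2$ and all
other eigenvalues zero. Take for $P$ the square of a sufficiently close element
of $\cS$.
\end{proof}

In the rest of this section we assume $\boldsymbol{(U)}$ and $\boldsymbol{(C)}$,
and we fix $P,v,w$ and an invertible matrix $\Sigma$. There is $U\in\cS$ with
$w^\top Uv<0$, since otherwise $\cS v$ would generate an invariant cone inside a
half-space. Perturb the switching law of $U$ into the relative interior of $\cD$,
and stop it when the solution starting at $v$ first meets $\ker w^\top$. We obtain
$\tau>0$ and a piecewise constant $K_0$ on $[0,\tau]$, with values in the relative
interior of $\cD$, such that
\begin{equation}\label{Q}
w^\top Qv=0,\qquad Q=\Psi_{K_0}(\tau,0).
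\end{equation}
Put $u(t)=\Psi_{K_0}(t,0)v$. Choose an interval $I=[t_0,t_1]\subset(0,\tau)$ on
which $K_0$ is constant and each coordinate $u_j$ vanishes either identically or
nowhere.

\begin{lem}\label{words}
For all nonzero $a,b\in\R^d$ there is an arbitrarily small piecewise constant
$H$, supported in $I$ and with values in the span of the channel matrices, such
that $a^\top\Psi_{K_0+H}(\tau,0)b\ne0$.
\end{lem}
\begin{proof}
After changing $a$ and $b$, we may replace $\Psi_{K_0+H}(\tau,0)$ by
$\Psi_{K_0+H}(t_1,t_0)$. Let $B$ be the value of $A+K_0$ on $I$. Let $\mathcal I$
be the span of all words in $B$ and the channel matrices that contain at least one
channel matrix. The subspace $\{z:\mathcal Iz=0\}$ is invariant and proper, so it
is zero. Therefore the invariant subspace $\mathcal Ib$ is $\R^d$, and
\[
a^\top B^{p_m}E_mB^{p_{m-1}}\cdots E_1B^{p_0}b\ne0
\]
for some $m\ge1$, exponents $p_k\ge0$ and channel matrices $E_k$. Since each
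$E_k$ has rank one,
\[
a^\top e^{s_mB}E_me^{s_{m-1}B}\cdots E_1e^{s_0B}b=\prod_{k=0}^mf_k(s_k),
\]
where $f_k$ is analytic and $f_k^{(p_k)}(0)\ne0$. This product is therefore
nonzero at some point with all $s_k>0$ and $\sum_ks_k=t_1-t_0$. Take short
disjoint intervals $I_k$ around $t_0+s_0+\dots+s_{k-1}$, $1\le k\le m$, and put
$H=\sum_kc_k\mathbf 1_{I_k}E_k$. The derivative
$\partial_{c_1}\cdots\partial_{c_m}$ of $a^\top\Psi_{K_0+H}(t_1,t_0)b$ at $c=0$
is the integral of the above product over switching times in
$I_1\times\dots\times I_m$. It is nonzero, and the lemma follows.
\end{proof}

We now add a small oscillating term to the linear feedback $K_0(t)z$. On $I$, put
$\varrho_j=u_j$ if $u_j$ vanishes nowhere, and $\varrho_j=1$ otherwise. Let
$\psi(t,z)=0$ for $t\notin I$, and
\[
\psi_i(t,z)=\delta\sum_{j:\ (i,j)\text{ is a channel}}
\frac{\varrho_j(t)}{i}\,\sin\frac{i\,z_j}{\varrho_j(t)},\qquad t\in I,\quad
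i=1,\dots,d .
\]
Fix $\delta>0$ so small that $K_0+D_z\psi\in\cD$. Let $G(z,\omega)$ be the value at
time $\tau$ of the solution of
\[
dZ_t=\big((A+K_0(t))Z_t+\psi(t,Z_t)\big)dt+\Sigma\,dW_t,\qquad Z_0=z .
\]
If $Z_t$ solves this equation, so does $Z_t+2\pi u(t)$. Hence the derivative in
$z$ satisfies $DG(z+2\pi v,\omega)=DG(z,\omega)$.

\begin{lem}\label{ball}
For every $R>0$,
\[
\lim_{\eta\downarrow0}\ \sup_{s\in\R,\ |\zeta|\le R,\ |e|=1}
\PP\big(|w^\top DG(sv+\zeta)e|\le\eta\big)=0 .
\]
\end{lem}
\begin{proof}
By periodicity, $(s,\zeta,e)$ may be restricted to a compact set, and $DG$ is
continuous in $z$. So it is enough to show, for fixed $z$ and $e\ne0$, that
$F(\omega)=w^\top DG(z,\omega)e$ is nonzero almost surely. The equation is an
ordinary differential equation for $Z-\Sigma\omega$. Consequently $F$ is
continuous on the Wiener space over $[0,\tau]$, and real analytic along every
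line in that space.

We claim that $F\not\equiv0$. Since $\Sigma$ is invertible, every continuous path
starting at $z$ is the solution for some $\omega$. Thus the phases
$\vartheta_j=Z_j/\varrho_j$ can be arbitrary continuous functions on $I$. If
$F\equiv0$, then
\begin{equation}\label{vanish}
w^\top\Psi_{K_0+H}(\tau,0)e=0
\end{equation}
whenever $H_{ij}=\delta\mathbf 1_I\cos(i\vartheta_j)$ on the channels and
$H_{ij}=0$ elsewhere. The same is then true for weak-$*$ limits of such $H$. Given
constants $|c_{ij}|<1/(2d)$, let
\[
\dot\vartheta_j=n\Big(1+2\sum_{i=1}^dc_{ij}\cos(i\vartheta_j)\Big)^{-1}.
\]
The function $\cos(i\vartheta_j)$ has period $2\pi/n$ and mean $c_{ij}$, so it
converges weak-$*$ to $c_{ij}$ as $n\to\infty$. Doing this on successive
subintervals of $I$, we obtain \eqref{vanish} for every small piecewise constant
$H$ of the kind considered in Lemma \ref{words}. This contradicts that lemma.

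Let $g\neq0$ be a Cameron--Martin path. Write $\omega=\omega'+\xi g$, with $\xi$ a
nondegenerate Gaussian variable independent of $\omega'$. On each line
$\omega'+\R g$, the function $F$ vanishes identically or on a countable set. So
for almost every $\omega$ with $F(\omega)=0$ we also have $F(\omega+g)=0$. Let $g$
run through a countable set that is dense in the uniform norm. If $\PP(F=0)>0$,
continuity gives $F\equiv0$, which has been excluded.
\end{proof}

\begin{pro}\label{expand}
There is $c>0$ with the following property. For every $r>0$ there are $T>0$ and a
function $\phi:\R\times\R^d\to\R^d$, $T$-periodic in $t$, such that:
\begin{itemize}
\item[(i)] $\phi$, $D_z\phi$ and $D_z^2\phi$ are bounded and piecewise continuous
in $t$, $D_z\phi\in\cD$, and $\phi_i\equiv0$ if row $i$ contains no channel;
\item[(ii)] $\int_0^\infty\|e^{As}\|\sup_z|\phi(-s,z)|\,ds\le1$;
\item[(iii)] the solution of $dZ_t=(AZ_t+\phi(t,Z_t))dt+\Sigma\,dW_t$, $Z_0=z$,
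satisfies
\[
\E\log|D_zZ_T\,e|\ge3cT\qquad\text{whenever }|z|\le r,\ |e|=1 .
\]
\end{itemize}
\end{pro}
\begin{proof}
Write $P=\Psi_{K_P}(\tau_P,0)$, and put $\mu=\tau_P^{-1}\log\rho$ and $c=\mu/8$.
A \emph{block} consists of the feedback $K_0(t)z+\psi(t,z)$, applied for time
$\tau$, followed by $N$ repetitions of the linear feedback $K_P(t)z$. Its length is
$\tau_N=\tau+N\tau_P$. Let $\phi^0$ be the periodic repetition of this block. In
Steps 1 and 2, $Z$ is the solution with feedback $\phi^0$ and $|z|\le r$.

\emph{Step 1: the solution stays near the line $\R v$.} Put $Z^m=Z_{m\tau_N}$. As
$\psi$ is bounded, variation of constants gives
\[
Z^{m+1}=P^N(QZ^m+\xi_m)+\sum_{l=0}^{N-1}P^l\xi_{m,l},
\]
where $\E|\xi_m|$ and $\E|\xi_{m,l}|$ are bounded independently of $N,m,l,z$. Write
$Z^m=s_mv+\zeta_m$ with $s_m=w^\top Z^m$, and put $a_m=\rho^{-N}\E|s_m|$ and
$b_m=\E|\zeta_m|$. By \eqref{Q} we have $w^\top QZ^m=w^\top Q\zeta_m$. Together
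with \eqref{P}, this gives
\[
a_{m+1}\le C_1(b_m+1),\qquad b_{m+1}\le C_1(\kappa\rho)^N(a_m+b_m)+C_1,
\]
with $C_1\ge1$ independent of $N$. Take $N$ so large that
$4C_1^2(\kappa\rho)^N\le1/4$. Then $q_m=a_m/(4C_1)+b_m$ satisfies
$q_{m+1}\le q_m/2+2C_1$. Therefore
\begin{equation}\label{tight}
\sup_m\,(a_m+b_m)\le C(1+r),\qquad\text{with $C$ independent of $N$.}
\end{equation}

\emph{Step 2: every block expands in the mean.} Let $e_m$ be the direction of
$D_zZ^me$, and let $\ell_m=\log(|D_zZ^{m+1}e|/|D_zZ^me|)$. Then
$\ell_m=\log|P^NDG_m(Z^m)e_m|$, where $G_m$ is a copy of $G$ independent of
$(Z^m,e_m)$. We always have $\ell_m\ge-\Lambda\tau_N$. Moreover,
\[
\ell_m\ge N\log\rho+\log\frac{\eta}{|w|}\qquad\text{if }
|w^\top DG_m(Z^m)e_m|>\eta .
\]
Choose $p\in(0,1)$ with $(1-p)\mu-p\Lambda\ge5c$. By \eqref{tight} and Lemma
\ref{ball} there is $\eta>0$, independent of $N,m,z,e$, for which the last event
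has probability at least $1-p$. We can therefore fix $N$ so large that
$\E\ell_m\ge4c\tau_N$ for all $m$, $|z|\le r$ and $|e|=1$.

\emph{Step 3: a bounded feedback.} Let $M$ be a large integer. Take a smooth
$\chi:\R\to[-2M^2,2M^2]$ with $0\le\chi'\le1$, with $\chi''$ bounded, and with
$\chi(s)=s$ for $|s|\le M^2$. Put $T=M\tau_N+\sqrt M$, and define
\[
\phi_i(t,z)=\chi\big(\phi_i^0(t,z)\big)\quad(0\le t<M\tau_N),\qquad
\phi(t,z)=0\quad(M\tau_N\le t<T),
\]
extended periodically. Multiplying rows by numbers in $[0,1]$ preserves $\cD$, so
(i) holds. The integral in (ii) is at most
$2\sqrt d\,M^2\int_{\sqrt M}^\infty\|e^{As}\|ds$, which tends to $0$.

By \eqref{tight}, the supremum of $|\phi^0(t,Z_t)|$ over any one block has
expectation at most a constant $C_{N,r}$. Hence, outside an event of probability
at most $C_{N,r}/M$, the solutions for $\phi$ and $\phi^0$ agree up to time
$M\tau_N$, and so do their derivatives. For both of them,
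$\big|\log|D_zZ_{M\tau_N}e|\big|\le\Lambda M\tau_N$. Thus, for the feedback $\phi$,
\[
\E\log|D_zZ_Te|\ge4cM\tau_N-2\Lambda\tau_NC_{N,r}-\Lambda\sqrt M .
\]
This is at least $3cT$ when $M$ is large.
\end{proof}

\section{Main results}

We first prove the counterexample, and then the positive results that match it.

\begin{thm}\label{main}
Assume $\boldsymbol{(A)}$, $\boldsymbol{(N)}$, $\boldsymbol{(U)}$ and
$\boldsymbol{(C)}$. There are $T,c,p_0,\delta_0,\eps_0>0$ such that for every
$\eps\in(0,\eps_0]$ some $T$-periodic $h\in\cH(\cD)$ gives \eqref{mult} the
following properties.
\begin{itemize}
\item[(i)] For all $x\in\R^d_+$ and $e\ne0$,
\[
\liminf_{n\to\infty}\frac1{nT}\,\E\log\big|D_x\varphi(nT,0)(x)\,e\big|\ge c .
\]
\item[(ii)] For all $x\ne x'$ in $\R^d_+$,
\[
\liminf_{n\to\infty}\frac1n\sum_{k=0}^{n-1}
\PP\big(|\varphi(kT,0)x-\varphi(kT,0)x'|>\eps\delta_0\big)\ge p_0 .
\]
\item[(iii)] No pull-back trajectory $\varphi(t,-nT)x$ converges, even in
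probability. There is no adapted random periodic solution of any period $T'>0$.
\end{itemize}
Moreover, $h_i\ge1/2$ if row $i$ contains a channel, and $h_i\equiv0$ otherwise.

For \eqref{add}, conditions $\boldsymbol{(U)}$ and $\boldsymbol{(C)}$ likewise
give some $h\in\cH(\cD)$ satisfying (i)--(iii) on $\R^d$, with $\delta_0$ in place
of $\eps\delta_0$.
\end{thm}
\begin{proof}
\emph{Step 1: the feedback.} Let $\beta_i=1$ if row $i$ contains a channel, and
$\beta_i=0$ otherwise. Put
$\bar x=-A^{-1}\beta=\int_0^\infty e^{As}\beta\,ds\in\R^d_+\setminus\{0\}$. If
$\bar x_i=0$, the identity $(A\bar x)_i+\beta_i=0$ shows that $\beta_i=0$ and that
$a_{ij}=0$ whenever $\bar x_j>0$. So the span of $\{e_j:\bar x_j>0\}$ is
invariant, and irreducibility gives $\bar x_j>0$ for all $j$. By
$\boldsymbol{(N)}$, the matrix $\Sigma$ with columns $\sigma_k\bar x$ is
invertible.

Let $c$ be given by Proposition \ref{expand}, and set
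\[
p_0=\frac{c}{2c+\Lambda+1},\qquad
C_0=\|\Sigma\|_2\Big(\int_0^\infty\|e^{As}\|^2ds\Big)^{1/2},\qquad
r=\frac{3+C_0}{p_0}.
\]
Take $T$ and $\phi$ for this $r$. Let $\phi_\nu$ be the convolution of $\phi$ in
$t$ with a smooth probability density supported in $[-\nu,\nu]$. Since $\cD$ is
convex, $D_z\phi_\nu\in\cD$. Define
\[
h(t,x)=\beta+\eps\,\phi_\nu\Big(t,\frac{x-\bar x}{\eps}\Big).
\]
For small $\eps$ this function belongs to $\cH(\cD)$ and its components are as
stated. In the variable $Z=(X-\bar x)/\eps$, equation \eqref{mult} becomes
\begin{equation}\label{scaled}
dZ_t=\big(AZ_t+\phi_\nu(t,Z_t)\big)dt+\Sigma\,dW_t+\eps\sum_k\sigma_kZ_t\,dW^k_t .
\end{equation}
We study \eqref{scaled} on $\R^d$ for small $\nu>0$ and small $\eps\ge0$. The case
$\eps=0$, with the given $\Sigma$ and $h=\phi_\nu$, proves the assertion about
\eqref{add}.

\emph{Step 2: moments.} Put
$b_\nu(t)=\int_0^\infty\|e^{As}\|\sup_z|\phi_\nu(t-s,z)|\,ds$. This function is
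bounded uniformly in $\nu$. It is at most the mollification of the corresponding
function for $\phi$, which is continuous and periodic. By Proposition
\ref{expand}(ii), $b_\nu(kT)\le2$ for small $\nu$. Variation of constants gives
\[
\|Z_t\|_{L^2}\le|e^{At}z|+b_\nu(t)+C_0
+C\eps\Big(\int_0^t\|e^{A(t-s)}\|^2\,\E|Z_s|^2ds\Big)^{1/2}.
\]
For small $\eps$ this shows, first, that $\sup_t\|Z_t\|_{L^2}<\infty$. It then
shows that $\limsup_t\|Z_t\|_{L^2}$ is bounded independently of $z,\nu,\eps$.
Using it once more at $t=kT$, and decreasing $\eps$, we get
$\limsup_k\|Z_{kT}\|_{L^2}\le3+C_0$. Hence, for every initial point,
\begin{equation}\label{return}
\limsup_{k\to\infty}\PP(|Z_{kT}|>r)\le p_0 .
\end{equation}

\emph{Step 3: separation of trajectories.} Let $Z,Z'$ solve \eqref{scaled} from
$z,z'$. Let $V$ solve the linear equation in \eqref{diff}, with
\[
K_t=\int_0^1D_z\phi_\nu\big(t,Z_t+s(Z'_t-Z_t)\big)ds,\qquad V_0=e,\quad|e|=1 .
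\]
If $z'=z$, then $V$ is the derivative of the flow in the direction $e$. If
$z'-z=|z'-z|e$, then $Z'-Z=|z'-z|V$. The process $V$ never vanishes, and the It\^o
differential of $\log|V|$ has bounded coefficients. So for small $\eps$, and for
all $z,z',e,\nu$,
\begin{equation}\label{crude}
\E\log|V_T|\ge-(\Lambda+1)T,\qquad\E(\log|V_T|)^2\le C .
\end{equation}
We claim that there is $\delta_0>0$ such that
\begin{equation}\label{gain}
\E\log|V_T|\ge2cT\qquad\text{if }|z|\le r\text{ and }\eps,\ \nu,\ |z'-z|\le\delta_0 .
\end{equation}
Otherwise \eqref{gain} fails along a sequence with $\eps,\nu\to0$, $z,z'\to z_0$
and $e\to e_0$. Let $\widehat Z$ be the solution in Proposition \ref{expand}(iii)
starting at $z_0$. Outside finitely many times in $[0,T]$, the functions
$\phi_\nu$ and $D_z\phi_\nu$ converge boundedly to $\phi$ and $D_z\phi$, and they
are uniformly Lipschitz in $z$. By Gronwall's inequality, $Z$ and $Z'$ converge to
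$\widehat Z$ in $L^2$, uniformly on $[0,T]$. Hence
$K_t\to D_z\phi(t,\widehat Z_t)$ in $L^4([0,T]\times\Omega)$, and
$V_T\to D_z\widehat Z_Te_0\ne0$ in $L^2$. By \eqref{crude} the logarithms are
uniformly integrable. Their expectations therefore converge to a number that is at
least $3cT$. This proves \eqref{gain}.

Fix a small $\nu\le\delta_0$ and a small $\eps_0\le\delta_0$. Let $z\ne z'$ and
$\Delta_k=Z'_{kT}-Z_{kT}$. The Markov property, \eqref{crude} and \eqref{gain} give
\[
\frac{\E\log|\Delta_{k+1}|-\E\log|\Delta_k|}{T}\ge
2c-(2c+\Lambda+1)\Big(\PP(|Z_{kT}|>r)+\PP(|\Delta_k|>\delta_0)\Big).
\]
By Step 2, $\E\log|\Delta_n|$ is bounded above. Averaging over $k<n$ and using
\eqref{return}, we obtain (ii). When $z'=z$, the same inequality holds for $V_{kT}$
without the last probability. This gives (i).

\emph{Step 4: nonexistence.} We use two observations. First, (ii) and Fatou's lemma
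give the following statement.
\begin{itemize}
\item[$(*)$] If $(\xi,\xi')$ is independent of $\cF_0^\infty$ and
$\varphi(kT,0)\xi-\varphi(kT,0)\xi'\to0$ in probability, then $\xi=\xi'$ almost
surely.
\end{itemize}
Second, $X_t=\varphi(t,s)x$ is not almost surely constant when $t>s$. Indeed, the
drift is $\Lambda$-Lipschitz, so $m(t)=\E|X_t-\E X_t|^2$ satisfies
\[
m'(t)\ge-2\Lambda m(t)+\eps^2\sum_k\E|\sigma_kX_t|^2 .
\]
If $m(t)=0$, then $\boldsymbol{(N)}$ forces $X\equiv0$ on $[s,t]$, which is
impossible because $h$ does not vanish. For \eqref{add} the last term is
$\|\Sigma\|_2^2>0$.

Suppose that $\varphi(t,-nT)x$ converges in probability. By flowing forward to a
multiple of $T$ and shifting, we may assume that $t=0$. Shift the difference of the
$n$th and $(n+1)$st terms by $\theta_{nT}$. Then $(*)$ applies to $\xi=x$ and
$\xi'=\varphi(0,-T)x$, and it contradicts the second observation.

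Finally, let $Y$ be an adapted random periodic solution of period $T'$. On an
enlarged probability space, let $\omega^s$ be a Brownian path that has the
increments of $\omega$ after time $s$ and independent increments before $s$. The
function
\[
g(u,t)=\E\big[\,|Y(u,\omega)-Y(u,\omega^{u-t})|\wedge1\,\big]
\]
is $T'$-periodic in $u$. The restriction of $Y$ to $[0,T']$ is a random element of
$C([0,T'],\R^d)$, so it is a limit in probability of $\cF_{-n}^\infty$-measurable
elements. Hence $\sup_ug(u,t)\to0$ as $t\to\infty$. In particular
$g(kT,kT)\to0$. By adaptedness, $\xi=Y(0,\omega)$ and $\xi'=Y(0,\omega^0)$ are
independent of each other and jointly independent of $\cF_0^\infty$. By $(*)$ they
are equal, so $Y(0)$ is constant. But $Y(0)=\varphi(0,-1)Y(-1)$, and $Y(-1)$ is
independent of $\varphi(0,-1)$. This again contradicts the second observation.
\end{proof}

The next statement is a routine perturbation result. We prove it because its
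uniformity in $h$ is needed.

\begin{pro}\label{stable}
Assume $\boldsymbol{(A)}$ and $\boldsymbol{(N)}$. If $\cD$ is absolutely stable,
then it is admissible for \eqref{mult} for all sufficiently small $\eps$.
\end{pro}
\begin{proof}
Choose $\tau$ such that $\|\Psi_K(\tau,0)\|\le1/4$ for all $\cD$-valued $K$. For the
adapted process $K$ in \eqref{diff},
\[
V_\tau=\Psi_K(\tau,0)\Big(V_0+\eps\sum_k\int_0^\tau
\Psi_K(t,0)^{-1}\sigma_kV_t\,dW_t^k\Big).
\]
Thus $\E|V_\tau|^2\le\frac1{16}(1+C\eps^2)\E|V_0|^2$ for $\eps\le1$, with $C$
independent of $h$, and the same holds on every interval of length $\tau$. For
small $\eps$, solutions therefore approach each other exponentially in $L^2$. So
$\sum_n\|\varphi(0,-nT)x-\varphi(0,-(n+1)T)x\|_{L^2}<\infty$, and
$\varphi(0,-nT)x$ converges almost surely to an $\cF^0$-measurable limit $Y_0$
that does not depend on $x$. By continuity,
$\varphi(T,0,\omega)Y_0(\omega)=Y_0(\theta_T\omega)$ almost surely. The required
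solution is
\begin{equation}\label{Y}
Y(t,\omega)=\varphi(t,kT,\omega)Y_0(\theta_{kT}\omega),\qquad k=\lfloor t/T\rfloor .
\end{equation}
\end{proof}

For a fixed box $\cD$, define
\begin{align*}
L_c(\eps)&=\sup\{L\ge0:\ L\cD\text{ is admissible for \eqref{mult}}\},\\
L_*&=\sup\{L\ge0:\ L\cD\text{ is absolutely stable}\},\\
L_{\rm cone}&=\inf\{L>0:\ L\cD\text{ satisfies }\boldsymbol{(C)}\},
\end{align*}
with $\inf\emptyset=\infty$. We call $L_c(\eps)$ the \emph{critical gain} and $L_*$
the \emph{absolute stability margin}.

\begin{thm}\label{threshold}
Under $\boldsymbol{(A)}$ and $\boldsymbol{(N)}$,
\[
L_*\le\liminf_{\eps\downarrow0}L_c(\eps)\le\limsup_{\eps\downarrow0}L_c(\eps)
\le\max\{L_*,L_{\rm cone}\}.
\]
In particular, if $L\cD$ satisfies $\boldsymbol{(C)}$ for every $L>L_*$, then
$L_c(\eps)\to L_*$.
\end{thm}
\begin{proof}
The boxes $L\cD$ increase with $L$. The lower bound is Proposition \ref{stable}. If
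$L>\max\{L_*,L_{\rm cone}\}$, then $L\cD$ satisfies $\boldsymbol{(C)}$, and it
satisfies $\boldsymbol{(U)}$ by Lemma \ref{strict}. Theorem \ref{main} gives the
upper bound.
\end{proof}

For additive noise, neither $\boldsymbol{(U)}$ nor $\boldsymbol{(C)}$ can be
weakened within the irreducible case.

\begin{thm}\label{additive}
Let $A$ be Hurwitz, $\Sigma$ invertible and $\cS(\cD)$ irreducible. Then $\cD$ is
admissible for \eqref{add} if and only if $\cS$ is bounded or preserves a closed
convex cone other than $\{0\}$ and $\R^d$. Hence the critical gain for \eqref{add}
equals $\max\{L_*,L_{\rm cone}\}$, for every such $\Sigma$.
\end{thm}
\begin{proof}
Necessity is contained in Theorem \ref{main}. The last assertion follows from the
equivalence and Lemma \ref{strict}. It remains to prove sufficiency.

Let $h\in\cH(\cD)$ have period $T$, and put
$O_t=\int_{-\infty}^te^{A(t-s)}\Sigma\,dW_s$. Then $y=X-O$ solves
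$\dot y=Ay+h(t,y+O_t)$. Since $h$ is bounded, a quadratic Lyapunov function for $A$
gives a deterministic compact ellipsoid $\cB$ that is forward invariant and is
reached from $y$ within time $C\log(2+|y|)$. The compact sets
$\varphi(0,-nT)(O_{-nT}+\cB)$ therefore decrease with $n$. As $|O_{-mT}|=o(m)$
almost surely, each of them contains $\varphi(0,-mT)x$ for all large $m$. If their
diameters tend to zero, their intersection is a point $Y_0$, and \eqref{Y} gives
the required solution. So it suffices to prove that
\[
d_n=\diam\varphi(nT,0)(O_0+\cB)\longrightarrow0\quad\text{in probability.}
\]

Suppose first that $\cS$ preserves a cone $\cC$. We follow Chueshov and Scheutzow
\cite{CS}. By \eqref{diff}, the flow preserves the order defined by $\cC$. By Lemma
\ref{PF} there are an interior point $u$ of $\cC$ and a vector $l$ with
$l^\top z\ge|z|$ on $\cC$. Let $X^\pm$ start from $\pm Ru$. The Markov chain
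$X_{nT}$ satisfies a geometric drift condition with a quadratic Lyapunov function,
and its transition density is bounded below on compact sets. By Harris' theorem
\cite{HM}, the laws of such a chain from any two points converge in total variation
to the same limit. Second moments are bounded, so
$\E\,l^\top(X^+_{nT}-X^-_{nT})\to0$. If $O_0+\cB$ lies in the order interval
$[-Ru,Ru]$, then $d_n\le2\,l^\top(X^+_{nT}-X^-_{nT})$. The probability of this
inclusion tends to $1$ as $R\to\infty$, so $d_n\to0$ in probability.

Suppose now that $\cS$ is bounded, and measure diameters in the norm \eqref{norm}.
The flow is nonexpansive, so $d_m(\omega)\le d_n(\theta_{kT}\omega)$ whenever
$k\ge0$ and $m\ge k+n$. Since $\theta_T$ is ergodic, it is enough to find, for each
$\eta>0$, an $n$ with $\PP(d_n<\eta)>0$. Choose $n$ with
$\diam e^{AnT}\cB<\eta$. Let $h_R(t,y)$ be the average of $h(t,y+\cdot)$ over
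$[-R,R]^d$. As $h$ is bounded, the Lipschitz constant of $h_R$ in $y$ is $O(1/R)$.
So for large $R$, the image of $\cB$ at time $nT$ under $\dot y=Ay+h_R(t,y)$ has
diameter less than $\eta$. Let $o(t)$ be a continuous path equidistributed in the
cube, for instance a billiard path with rationally independent velocities. By the
Arzel\`a--Ascoli theorem, the solutions of $\dot y=Ay+h(t,y+o(jt))$ converge to
those of the averaged equation as $j\to\infty$, uniformly on $[0,nT]\times\cB$.
Hence $d_n<\eta$ whenever $O$ is uniformly close on $[0,nT]$ to $o(j\,\cdot)$, for a
fixed large $j$. This event has positive probability, because the law of $O$ has
full support in $C([0,nT],\R^d)$.
\end{proof}

\section{Examples}

We apply Theorems \ref{main} and \ref{threshold} to the inhibitory networks
considered in \cite{DZZ}. Condition $\boldsymbol{(N)}$ is assumed throughout. What
has to be verified is $\boldsymbol{(C)}$.

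The \emph{Goodwin loop} has $d\ge2$ and drift
\[
-\alpha_1x_1+f(t,x_d),\qquad x_{i-1}-\alpha_ix_i\quad(2\le i\le d),
\]
with $-L\le\partial f/\partial x_d\le0$. Its box is $\cD=\{-kE_{1d}:0\le k\le1\}$.
The feedback in Theorem \ref{main} is then of the required form $(f,0,\dots,0)$.
The \emph{repression ring} has odd $d\ge3$ and drift
$-\alpha_ix_i+h_i(t,x_{i-1})$, with indices modulo $d$ and
$-L\le\partial h_i/\partial x_{i-1}\le0$. For $d=3$ it is the circuit that motivates
\cite{DZZ}.

\begin{pro}\label{loops}
For the Goodwin loop and the repression ring, with arbitrary rates $\alpha_i>0$,
we have $\lim_{\eps\downarrow0}L_c(\eps)=L_*<\infty$. The conclusions of Theorem
\ref{main} hold for $L\cD$ whenever $L>L_*$.
\end{pro}
\begin{proof}
After a linear change of variables, the switched system has the form
\[
\dot z_1=-\alpha_1z_1-k_1(t)z_d,\qquad
\dot z_i=-\alpha_iz_i+k_i(t)z_{i-1}\quad(2\le i\le d),\qquad
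\alpha_1=\min_i\alpha_i .
\]
Here $k_1\in[0,L]$, and the other $k_i$ are equal to $1$ for the loop and range over
$[0,L]$ for the ring. For the ring, relabel cyclically and replace $z_i$ by
$(-1)^iz_i$. For the loop, the system is equivalent to
$\prod_i(\frac{d}{dt}+\alpha_i)y+k_1y=0$ with $y=z_d$, and this equation is
symmetric in the rates.

Let $B$ be a matrix of the system with $k_1=0$ and all other $k_i$ positive. By
applying powers of $B$ we see that a nonzero invariant subspace contains a vector
with $z_d\ne0$. It then contains $e_1$, and hence all of $\R^d$. So $\cS$ is
irreducible.

Let $L>L_*$. By Lemma \ref{strict}, $\cS(L\cD)$ is unbounded. Suppose that it
preserves a nontrivial cone $\cC$. The left eigenspace of $B$ for its largest
eigenvalue $-\alpha_1$ is spanned by $e_1^\top$. By Lemma \ref{PF} we may assume,
replacing $\cC$ by $-\cC$ if necessary, that $z_1\ge0$ on $\cC$. Take $P,v,w$ from
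Lemma \ref{saddle}. Since $\rho^{-m}P^mz\to(w^\top z)v$ and $\cC$ has interior, one
of $\pm v$ lies in $\cC$. Extend the switching law of $P$ periodically to $\R$. The
solution $z(t)$ through this vector stays in $\cC$ and tends to $0$ as
$t\to-\infty$. Hence
\[
z_i(t)=\int_{-\infty}^te^{-\alpha_i(t-s)}k_i(s)z_{i-1}(s)\,ds\ge0
\]
successively for $i=2,\dots,d$. The first equation then gives $z_1\le0$. Thus
$z_1\equiv0$, and so $z\equiv0$, a contradiction. This proves $\boldsymbol{(C)}$.

It remains to see that $L_*$ is finite. For the ring, take all $k_i=L$. Two
eigenvalues are then asymptotic to $Le^{\pm\pi\sqrt{-1}/d}$ as $L\to\infty$. For the
loop, $e^Ae^{(A-LE_{1d})s/L}\to e^A(\mathrm{Id}-sE_{1d})$ as $L\to\infty$. The trace
of the limit is $\operatorname{tr}e^A-s(e^A)_{d1}$, which is less than $-d$ for
large $s$. So $\cS(L\cD)$ is unbounded for large $L$.
\end{proof}

\begin{exa}[Goodwin loop with equal rates]
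Let all $\alpha_i=\alpha$ and $d\ge3$. The vector $(|z_i|)_i$ is dominated by a
solution of the cooperative system with matrix $A+LE_{1d}$, which is Hurwitz if
$L<\alpha^d$. A constant gain $L$ gives the characteristic equation
$(s+\alpha)^d=-L$, and hence the classical secant bound. Therefore
\[
\alpha^d\le\lim_{\eps\downarrow0}L_c(\eps)\le\alpha^d\sec^d\frac\pi d
=\alpha^d\big(1+O(1/d)\big).
\]
The explicit condition in \cite[Proposition 5.1]{DZZ} forces
$L<\alpha^d/(d^2(d+1)^d)$.

For \eqref{two} the switched equation is $\ddot y+2\dot y+(1+k)y=0$, and $L_*$ is
found by the classical worst-trajectory method \cite{PR,M}. Use $k=0$ where
$y\dot y>0$ and $k=L$ where $y\dot y<0$. The solution from $(y,\dot y)=(0,1)$
reaches $(e^{-1},0)$ at time $1$. It then returns to $y=0$ with
\[
|\dot y|=\sqrt{1+L}\,\exp\Big(-1-\frac{\pi-\arctan\sqrt L}{\sqrt L}\Big).
\]
This quantity increases with $L$. When it exceeds $1$, the system is unstable. When
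it equals $1$, the trajectory is a closed curve, and every other permitted velocity
is tangent to it or points inward, so $\cS$ is bounded. By Lemma \ref{strict}, $L_*$
is the root of \eqref{root}, and $L_c(\eps)\to L_*\approx16.85$.
\end{exa}

\begin{exa}[Competitive system]
Let $d\ge3$, $A=-\alpha\,\mathrm{Id}$ and $\cD=[-1,0]^{d\times d}$. Thus
$\cH(L\cD)$ consists of all anti-order-preserving periodic feedbacks with
$|\partial h_i/\partial x_j|\le L$. We claim that
\[
\lim_{\eps\downarrow0}L_c(\eps)=\frac{\alpha}{\sqrt{\lfloor d^2/4\rfloor}} .
\]
Let $z$ have $m$ positive coordinates, and let $z^\pm$ be its positive and negative
parts. For $K\in L\cD$,
\[
z^\top Kz\le2L\sum_iz_i^+\sum_jz_j^-\le L\sqrt{m(d-m)}\,|z|^2 .
\]
On the other hand, the matrix that equals $-L$ between two groups of sizes $m$ and
$d-m$, and $0$ within them, has the eigenvalue $L\sqrt{m(d-m)}$. Thus $L_*$ has the
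stated value.

All pairs are channels, so $\cS$ is irreducible. For
$K=-L(E_{12}+E_{23}+E_{31})$, the eigenvalues of $A+K$ with largest real part are
$-\alpha+Le^{\pm\pi\sqrt{-1}/3}$. They are not real, so Lemma \ref{PF} gives
$\boldsymbol{(C)}$ for every $L>0$, and Theorem \ref{threshold} applies.
\end{exa}

In these examples the true threshold is much larger than \eqref{H1} suggests. Our
last example shows that, as a general criterion, \eqref{H1} nevertheless has the
right order.

\begin{exa}[The factor $d^2$]
Let $d=4m+3$ with $m\ge0$. We construct a system with nondegenerate noise that
satisfies all hypotheses of \cite[Theorem 4.3]{DZZ} except \eqref{H1}, for which
\begin{equation}\label{sixteen}
\frac{Ld^2}{\lambda}\,\sup_{t\ge0}\E R(t,\cdot)<16,
\end{equation}
and which has no adapted random periodic solution.

Divide the coordinates into three modules. Each of the first two consists of $m$
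inputs $p_j$, a hub $y$ and $m$ outputs $q_j$. The third is a single hub. Let $B$ be
the block diagonal matrix of the equations
\[
\dot p_j=-p_j,\qquad\dot y=\sum_jp_j,\qquad\dot q_j=y-q_j .
\]
The entries of $e^{tB}$ lie in $[0,1]$, and $e^{tB}\to\sum_{a=1}^3u_av_a^\top$. Here
$u_a$ is the indicator of the hub and outputs of module $a$, and $v_a$ is the
indicator of its hub and inputs. Each has $n_a$ nonzero entries, where
$(n_1,n_2,n_3)=(m+1,m+1,1)$. Put $A=\gamma B-\mathrm{Id}$ with $\gamma>0$, and
$\cD=[-1,0]^{d\times d}$. Then $\boldsymbol{(A)}$ holds and $\cS$ is irreducible. Fix
$L$ and $\lambda<1$ with
\[
\frac1{(m+1)^2}=\frac{16}{(d+1)^2}<L<\frac{16\lambda}{d^2}.
\]

Suppose that $K$ is constant, equal to $-k_{ab}$, on each block $(a,b)$. The
eigenvalue $0$ of $B$ is semisimple, and any other eigenvalue equals $-1$. By
first-order perturbation theory, three eigenvalues of $A+K$ converge, as
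$\gamma\to\infty$, to those of
\[
-\mathrm{Id}+(v_a^\top Ku_b)_{a,b}=-\mathrm{Id}-(k_{ab}n_an_b)_{a,b},
\]
and the real parts of the others tend to $-\infty$. Take first $k_{12}=k_{21}=L$,
with all other $k_{ab}=0$. One limit is $-1+L(m+1)^2>0$, which gives
$\boldsymbol{(U)}$. Take next $k_{12}=k_{23}=k_{31}=L$, with all others zero. The
limits with largest real part are not real, which gives $\boldsymbol{(C)}$ by Lemma
\ref{PF}. So for a fixed large $\gamma$ and all small $\eps$, Theorem \ref{main}
provides an anti-order-preserving $h\in\cH(L\cD)$, with positive components, that has
no adapted random periodic solution.

Let $\Phi$ be the fundamental matrix of \eqref{mult} with $h=0$, and put
$R(t,\omega)=e^{\lambda t}\max_{i,j}|\Phi_{ij}(t,\omega)|$. Then
$R(t-s,\theta_s\omega)$ is $\cF_s^t$-measurable. The entries of $e^{At}$ lie in
$[0,e^{-t}]$, and
\[
\Phi(t)-e^{At}=\eps\sum_k\int_0^te^{A(t-s)}\sigma_k\Phi(s)\,dW_s^k .
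\]
For small $\eps$, Gronwall's inequality gives
$\E\|\Phi(t)-e^{At}\|_2^2\le C\eps^2e^{-(1+\lambda)t}$. Hence
$\sup_t\E R(t,\cdot)\le1+C\eps$, and \eqref{sixteen} holds for small $\eps$.

It remains to check temperedness. Summing the same bound over unit intervals shows
that $\sup_{s\ge0}e^{\lambda s}\|\Phi(s)\|\in L^2$. Also
$\sup_{0\le t\le1}\|\Phi(t)^{-1}\|\in L^2$. Since
$\Phi(s,\theta_t\omega)=\Phi(s+t,\omega)\Phi(t,\omega)^{-1}$, the variable
$\sup_{0\le t\le1}\sup_{s\ge0}R(s,\theta_t\omega)$ is integrable. By the
Borel--Cantelli lemma, $\sup_sR(s,\theta_t\omega)$ grows at most linearly in $|t|$,
which gives the temperedness required in \cite{DZZ}.

In particular, the factor $d^2$ in \eqref{H1} cannot be replaced by any function of
the dimension that is $o(d^2)$.
\end{exa}

\begin{thebibliography}{99}

\bibitem{B91} P. H. Baxendale, Statistical equilibrium and two-point motion for a
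stochastic flow of diffeomorphisms, in \emph{Spatial Stochastic Processes},
Birkh\"auser, 1991, 189--218.

\bibitem{B} P. H. Baxendale, Instability of a nonlinear oscillator with small
friction and small additive noise, arXiv:2606.11389.

\bibitem{BXY} A. Blumenthal, J. Xue and L.-S. Young, Lyapunov exponents for random
perturbations of some area-preserving maps including the standard map,
\emph{Ann. of Math.} 185 (2017), 285--310.

\bibitem{BXY2} A. Blumenthal, J. Xue and L.-S. Young, Lyapunov exponents and
correlation decay for random perturbations of some prototypical 2D maps,
\emph{Comm. Math. Phys.} 359 (2018), 347--373.

\bibitem{Bo} J. Bochi, Genericity of zero Lyapunov exponents, \emph{Ergodic Theory
Dynam. Systems} 22 (2002), 1667--1696.

\bibitem{CE} D. Chemnitz and M. Engel, Positive Lyapunov exponent in the Hopf normal
form with additive noise, \emph{Comm. Math. Phys.} 402 (2023), 1807--1843.

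\bibitem{CS} I. Chueshov and M. Scheutzow, On the structure of attractors and
invariant measures for a class of monotone random systems, \emph{Dyn. Syst.} 19
(2004), 127--144.

\bibitem{DZZ} Z. Dong, W. Zhang and Z. Zheng, Random periodic solutions of
nonautonomous stochastic feedback systems with multiplicative noise,
arXiv:2203.08531.

\bibitem{DZZa} Z. Dong, Z. Zheng and W. Zhang, Random periodic solutions of
non-autonomous stochastic differential equations, arXiv:2104.01423.

\bibitem{FZZ} C. Feng, H. Zhao and B. Zhou, Pathwise random periodic solutions of
stochastic differential equations, \emph{J. Differential Equations} 251 (2011),
119--149.

\bibitem{FGS} F. Flandoli, B. Gess and M. Scheutzow, Synchronization by noise for
order-preserving random dynamical systems, \emph{Ann. Probab.} 45 (2017),
1325--1350.

\bibitem{GM} I. Ya. Goldsheid and G. A. Margulis, Lyapunov indices of a product of
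random matrices, \emph{Russian Math. Surveys} 44 (1989), no.~5, 11--71.

\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic
theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields
and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{JL1} J. Jiang and X. Lv, A small-gain theorem for nonlinear stochastic
systems with inputs and outputs I: Additive white noise, arXiv:1510.04441.

\bibitem{JL2} J. Jiang and X. Lv, Small-gain theorems for nonlinear stochastic
systems with inputs and outputs II: Multiplicative white noise case,
arXiv:1612.00680.

\bibitem{LS} Z. Lian and M. Stenlund, Positive Lyapunov exponent by a random
perturbation, \emph{Dyn. Syst.} 27 (2012), 239--252.

\bibitem{FS} M. Marcondes de Freitas and E. D. Sontag, A small-gain theorem for
random dynamical systems with inputs and outputs, \emph{SIAM J. Control Optim.} 53
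(2015), 2657--2695.

\bibitem{M} M. Margaliot, Stability analysis of switched systems using variational
principles: an introduction, \emph{Automatica} 42 (2006), 2059--2077.

\bibitem{PR} E. S. Pyatnitskiy and L. B. Rapoport, Criteria of asymptotic stability
of differential inclusions and periodic motions of time-varying nonlinear control
systems, \emph{IEEE Trans. Circuits Systems I} 43 (1996), 219--229.

\bibitem{SV} H. Schneider and M. Vidyasagar, Cross-positive matrices, \emph{SIAM J.
Numer. Anal.} 7 (1970), 508--519.

\bibitem{V} I. Vorkastner, Noise dependent synchronization of a degenerate SDE,
arXiv:1607.01627.

\bibitem{WY} Q. Wang and L.-S. Young, Strange attractors in periodically-kicked limit
cycles and Hopf bifurcations, \emph{Comm. Math. Phys.} 240 (2003), 509--529.

\end{thebibliography}
\end{document}
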